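# A one-neuron barrier for Bayesian sparse learning in wide and deep networks and its applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage priors are often placed on the weights of a deep network in the hope that posterior sampling will find a few relevant inputs among $p$ candidates. We prove that the sample size needed for this is bounded below by a concentration parameter $N$ of the prior of a single first-layer neuron. The inputs are Gaussian, and the first-layer neurons are independent under the prior. The width may be exponential in $N$, and the remaining layers and their prior are arbitrary. With $o(N)$ samples, the posterior prediction is asymptotically unchanged when the entire first layer is redrawn from the prior. The proof rests on a strong data processing inequality for a random layer, whose coefficient does not depend on the width.

For independent weights with density proportional to $\exp(-|t/v|^\alpha)$, $0<\alpha\le2$, we obtain the sharp threshold $p^{\alpha/2}$. Every symmetric isotropic log-concave neuron prior needs order $\sqrt p$ samples, and the Laplace prior attains this order. Finally, we show that the mean-field dynamics of the adaptive spike-and-slab samplers SGLD-SA and PSGLD-SA remain subject to the $\sqrt p$ barrier, although the exact posterior of the same model can succeed with order $\log p$ samples.

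## 1. Introduction

Deep networks are frequently trained on inputs with many coordinates, of which only a few affect the response. The statistical cost of locating these coordinates is logarithmic in the input dimension $p$. Spike-and-slab priors give a Bayesian way to exploit sparsity, and their posteriors have strong guarantees for deep networks [5, 6]. These posteriors are difficult to sample. In practice one often uses a continuous prior with independent weights, such as a Gaussian or Laplace prior, together with stochastic gradient Langevin dynamics (SGLD) [3].

Deng, Zhang, Liang and Lin [2] proposed an intermediate method, SGLD-SA. It samples the weights by SGLD and replaces the inclusion indicators by running averages, following the EM approach to variable selection [4]. Wang, Deng and Lin [1] added an adaptive preconditioner and applied the resulting method, PSGLD-SA, to sparse regression and to elliptic equations. Both papers study convergence to the distribution determined by an equilibrium of the latent variables. This leaves open how many samples that distribution needs before it finds the relevant inputs. The same question arises for a network with a fixed Laplace prior.

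For linear models, the Laplace prior is known to give a suboptimal posterior [7, 8]. Bhattacharya et al. [8] found prior mass at most $e^{-c\sqrt p}$ near a sparse vector, and Dalalyan et al. [9] recovered the optimal rate by lowering the temperature. For networks with an isotropic Gaussian first layer, rotation invariance gives lower bounds of order $p$, by the method of [10, 11]. That method gives little for other priors. Under the symmetries of a Laplace prior, a function of one input has at most $2p$ images, and order $\log p$ samples can distinguish them.

There are reasons to expect a network to do better than a linear model. Depth produces heavy tails from light-tailed weights [12]. A wide layer can combine very small changes in many neurons, and the later layers can amplify them. Bounding the relative entropy between posterior and prior is a natural way to limit such effects. Coker et al. [13] used it for mean-field Gaussian approximations at large width, and Rubin et al. [14] related sample complexity to prior large deviations through scaling arguments. To our knowledge, no lower bound polynomial in $p$ was known for priors without rotation invariance when the width is large and the later layers are unrestricted.

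Our main contribution is such a bound. Suppose that, under the prior of one neuron, a change of size $t$ in its length or in its component along any fixed direction has probability at most $2e^{-Nt^2}$. Under a mild regularity condition, we show that the first layer of the whole network learns essentially nothing from $o(N)$ samples. For a fixed sparse target and $p\to\infty$, the consequences are as follows.

| First-layer prior | Order of the sample size |
|---|---|
| Independent weights, density $\propto e^{-\lvert t/v\rvert^\alpha}$, $0<\alpha\le2$ | $p^{\alpha/2}$ is necessary for every $v$ and sufficient for suitable $v$ |
| Symmetric isotropic log-concave neurons | $\sqrt p$ is necessary, and the Laplace prior attains it |
| Spike-and-slab, with the mean-field dynamics of [1, 2] | $\sqrt p$ is necessary |
| Spike-and-slab, exact posterior | $\log p$ is sufficient |

The lower bounds in the two middle rows concern odd targets. The upper bounds follow from a standard argument and are included to show sharpness.

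The proof uses the near-Gaussianity of typical projections of a high-dimensional law, which goes back to Sudakov [15] and to Diaconis and Freedman [16]. Eldan and Klartag [17] proved a pointwise version for log-concave laws. Reeves [18] proved entropic versions, using a second-moment computation that we also use. The errors in such approximations are polynomially small, so they cannot be summed over a very wide layer. We need an error proportional to the relative entropy spent on each neuron, as in the entropy inequality of Carlen, Lieb and Loss for the sphere [19]. Obtaining this without rotation invariance is the main step.

Section 2 describes the networks and priors, and Section 3 recalls SGLD-SA. Section 4 presents the data processing inequality, from which Section 5 derives the sample complexity results. Section 6 treats the examples in the table, and Section 7 concludes. The estimate for one neuron is proved in Appendix A.

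## 2. Bayesian neural networks (BNN) and diffuse priors

The input is $x\sim\mathcal N(0,I_p)$, and $\|\cdot\|$ is the corresponding $L^2$ norm. We write $|\cdot|$ for the Euclidean or Frobenius norm. The letters $c,C$ denote positive universal constants that may change between occurrences.

We use the relative entropy $\mathrm{KL}$, the distance $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall the Donsker–Varadhan inequality
$$\int F\,d\nu\le \mathrm{KL}(\nu\,|\,\mu)+\log\int e^F d\mu. \tag{2.1}$$

A network is a function
$$f(x)=h(Wx;\zeta),$$
where $W\in\mathbb R^{m\times p}$ has rows $w_1,\dots,w_m$, the variable $\zeta$ collects all other parameters, and $h$ is any measurable function with values in $[-1,1]$. Biases, activations, random neuron scales and any number of further layers are part of $h$. For a network with unbounded output, $h$ can be any bounded function of that output, such as its sign.

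Given data $(x_k,y_k)_{k\le n}$, let $L_n=\sum_k\ell(y_k,f(x_k))$, where $0\le\ell\le B$ and $B\ge1$. For a prior $\Pi$ on $(W,\zeta)$, the posterior $\Pi_n\propto e^{-L_n}\Pi$ minimizes the free energy
$$\mathcal F(\hat\Pi)=\int L_n\,d\hat\Pi+\mathrm{KL}(\hat\Pi\,|\,\Pi).$$
We call $\hat\Pi$ *admissible* if $\mathcal F(\hat\Pi)\le\mathcal F(\Pi)$. The posterior is admissible, and so is a variational posterior over any family containing the prior. Every admissible law satisfies
$$\mathrm{KL}(\hat\Pi\,|\,\Pi)\le\int L_n\,d\Pi\le Bn. \tag{2.2}$$

**Definition.** Let $N>0$ and $\Lambda\ge1$. A random vector $w\in\mathbb R^p$, or its law, is *$(N,\Lambda)$-diffuse* if for every unit vector $\theta$ and every $0\le t\le1$,
$$\mathbb P(|\theta\cdot w|\ge t)\le2e^{-Nt^2},\qquad \mathbb P\big(\big||w|-1\big|\ge t\big)\le2e^{-Nt^2}, \tag{2.3}$$
and if, for an independent copy $w'$,
$$\mathbb E|w-w'|^{-8}\le\Lambda. \tag{2.4}$$

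Condition (2.4) is a regularity condition. It excludes discrete laws, for which the pair $(x,w\cdot x)$ determines $w$.

**Assumption 1.** The prior is $\Pi=\mu\otimes\Pi'$, where $\Pi'$ is any law of $\zeta$ and $\mu=\mu_1\otimes\cdots\otimes\mu_m$ is the law of the rows of $W$. Each row is $(N,\Lambda)$-diffuse after multiplication by some positive constant.

## 3. Spike-and-slab priors with stochastic approximation (SGLD-SA)

Let $\phi_0$ be the Laplace density with scale $v_0$, and let $\phi_1$ be the $\mathcal N(0,v_1)$ density. In the model of [1, 2], the first-layer weights are independent given $\delta$, with
$$W_{ij}\sim(1-\delta)\phi_0+\delta\phi_1,\qquad \delta\sim\mathrm{Beta}(a_0,b_0). \tag{3.1}$$
We work at unit temperature, and we hold the noise level and the prior of the other layers fixed. A weight with value $t$ belongs to the slab with conditional probability
$$R_\delta(t)=\frac{\delta\phi_1(t)}{\delta\phi_1(t)+(1-\delta)\phi_0(t)}.$$

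The algorithms maintain a running average $\rho_{ij}$ of $R_\delta(W_{ij})$. Their penalty coefficients are running averages of $(1-\rho_{ij})/v_0$ and $\rho_{ij}/v_1$, which we express through a second average $\bar\rho_{ij}$. With these variables frozen, the sampler targets $\Pi_n^{\bar\rho}\propto e^{-L_n}(\mu^{\bar\rho}\otimes\Pi')$, where
$$\mu^{\bar\rho}(dW)\propto\prod_{i,j}\exp\Big(-\frac{(1-\bar\rho_{ij})|W_{ij}|}{v_0}-\frac{\bar\rho_{ij}W_{ij}^2}{2v_1}\Big)dW.$$
The mean-field dynamics of the latent variables are
$$\dot\rho_{ij}=\int R_\delta(W_{ij})\,d\Pi_n^{\bar\rho}-\rho_{ij},\qquad \dot{\bar\rho}_{ij}=\rho_{ij}-\bar\rho_{ij},\qquad \dot\delta=\frac{\sum_{i,j}\rho_{ij}+a_0-1}{a_0+b_0+mp-2}-\delta. \tag{3.2}$$
The convergence analyses in [1, 2] concern an attracting equilibrium of the mean field. The preconditioner does not enter (3.2), so the system is the same for both methods.

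## 4. A strong data processing inequality (SDPI) for one layer

For a law $\nu$ of $W$ and a fixed input $x$, let $\nu_x$ be the law of $Wx$. We use the same notation for a single row. The following estimate is proved in Appendix A.

**Proposition 1.** *Let $\mu$ be an $(N,\Lambda)$-diffuse law on $\mathbb R^p$. For every probability measure $\nu$ on $\mathbb R^p$,*
$$\mathbb E_xH^2(\nu_x,\mu_x)\le \frac CN\,\mathrm{KL}(\nu\,|\,\mu)+C\Lambda e^{-cN}.$$

To pass to a layer we use a known inequality for Hellinger processes [20, Chapter V]. We include its short proof.

**Lemma 1.** *Let $P\ll Q=Q_1\otimes\cdots\otimes Q_m$ and $Z\sim P$. Let $H_i$ be the Hellinger distance between $Q_i$ and the conditional law of $Z_i$ given $Z_{<i}$. Then $\mathrm{TV}(P,Q)^2\le8\sum_i\mathbb EH_i^2$.*

*Proof.* Let $d_i$ be the conditional density with respect to $Q_i$, evaluated at $Z$. Put $U_k=\prod_{i\le k}d_i^{-1/2}$ and $U_0=1$. Then $U_k^2$ is a supermartingale, and
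$$\mathbb E[U_k\mid Z_{<k}]=U_{k-1}(1-H_k^2/2).$$
Let $\tau$ be the first $k$ with $U_k>2$, or $m$ if there is none. Since $\mathbb EU_\tau^2\le1$,
$$\mathbb E(1-U_\tau)^2\le2(1-\mathbb EU_\tau)=\mathbb E\sum_{k\le\tau}U_{k-1}H_k^2\le2\sum_k\mathbb EH_k^2 .$$
If $\tau<m$, then $|1-U_\tau|\ge1$. Hence $(1-U_m^2)_+\le2|1-U_\tau|$ in all cases. The claim follows from $\mathrm{TV}(P,Q)=\mathbb E(1-U_m^2)_+$. ∎

**Theorem 1.** *Under Assumption 1, every probability measure $\nu$ on $\mathbb R^{m\times p}$ satisfies*
$$\mathbb E_x\mathrm{TV}(\nu_x,\mu_x)^2\le \frac CN\,\mathrm{KL}(\nu\,|\,\mu)+Cm\Lambda e^{-cN}.$$

*Proof.* Rescaling the rows changes neither side, so assume that each $\mu_i$ is diffuse. We may also assume that the relative entropy is finite. Let $\nu^i$ be the conditional law of $w_i$ given $w_{<i}$ under $\nu$.

Fix $x$ and put $Z=Wx$. Since $Z_{<i}$ is a function of $w_{<i}$, the law of $Z_i$ given $Z_{<i}$ is a conditional average of $(\nu^i)_x$. Lemma 1 and the convexity of $H^2$ give
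$$\mathrm{TV}(\nu_x,\mu_x)^2\le8\sum_i\mathbb E_\nu H^2\big((\nu^i)_x,(\mu_i)_x\big).$$
The laws $\nu^i$ do not depend on $x$. We can therefore average over $x$ and apply Proposition 1 to each of them. The chain rule $\sum_i\mathbb E_\nu\mathrm{KL}(\nu^i\,|\,\mu_i)=\mathrm{KL}(\nu\,|\,\mu)$ completes the proof. ∎

The rows may be arbitrarily dependent under $\nu$. The next result shows that, for symmetric priors, condition (2.3) is necessary even when $m=1$.

**Proposition 2.** *Let $\mu$ be invariant under $w\mapsto-w$, with no atom at $0$, and scaled so that $\int e^{-|w|^2/2}d\mu=e^{-1/2}$. Suppose that*
$$\mathbb E_x\mathrm{TV}(\nu_x,\mu_x)^2\le\frac{1+\mathrm{KL}(\nu\,|\,\mu)}N\qquad\text{for all }\nu.$$
*Then (2.3) holds with $cN$ in place of $N$.*

*Proof.* Let $F(w)=\mathbb E_x\chi(x,w\cdot x)$, where $|\chi|\le1$. Then $|\int F\,d(\nu-\mu)|\le2\,\mathbb E_x\mathrm{TV}(\nu_x,\mu_x)$. Take $\nu$ to be $\mu$ conditioned on $\pm(F-\int F\,d\mu)\ge t$. The hypothesis shows that each of these events has probability at most $e^{1-Nt^2/4}$.

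The choice $\chi(x,z)=\cos z$ gives $F(w)=e^{-|w|^2/2}$. For $t\le1$, the event $||w|-1|\ge t$ forces $|F-e^{-1/2}|\ge ct$.

The choice $\chi(x,z)=\operatorname{sgn}(z)\operatorname{sgn}(\theta\cdot x)$ gives $F(w)=\frac2\pi\arcsin(\theta\cdot w/|w|)$, which has mean zero. The event $|\theta\cdot w|\ge t$ forces $|w|\ge2$ or $|F|\ge t/\pi$.

Both probabilities in (2.3) are thus at most $\min(1,Ce^{-cNt^2})$. Decreasing $c$ replaces the prefactor by $2$. ∎

## 5. Sample complexity results

For a law $\hat\Pi$ of $(W,\zeta)$, define
$$\hat f(x)=\int h(Wx;\zeta)\,\hat\Pi(dW,d\zeta),\qquad \bar f(x)=\iint h(Wx;\zeta)\,\mu(dW)\,\hat\Pi(d\zeta).$$
Thus $\hat f$ is the prediction of $\hat\Pi$, and $\bar f$ is its prediction after the first layer has been redrawn from the prior.

**Theorem 2.** *Under Assumption 1, for every $h$ and every $\hat\Pi$,*
$$\|\hat f-\bar f\|^2\le \frac CN\,\mathrm{KL}(\hat\Pi\,|\,\Pi)+Cm\Lambda e^{-cN}.$$
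*In particular, for every data set and every admissible $\hat\Pi$,*
$$\|\hat f-\bar f\|\le\varepsilon_n:=C\Big(\frac{Bn}N+m\Lambda e^{-cN}\Big)^{1/2}.$$

*Proof.* Let $\nu^\zeta$ be the law of $W$ given $\zeta$ under $\hat\Pi$. Since $|h|\le1$,
$$|\hat f(x)-\bar f(x)|^2\le4\int\mathrm{TV}(\nu^\zeta_x,\mu_x)^2\,\hat\Pi(d\zeta).$$
Apply Theorem 1 and the bound $\int\mathrm{KL}(\nu^\zeta\,|\,\mu)\,\hat\Pi(d\zeta)\le\mathrm{KL}(\hat\Pi\,|\,\Pi)$. The second statement follows from (2.2). ∎

The theorem holds for each fixed data set. The architecture and the hyperparameters may therefore be chosen after seeing the data, provided Assumption 1 holds for the choice made.

**Corollary 1.** *Suppose that Assumption 1 holds and that $\hat\Pi$ is admissible.*

*(i) If each $\mu_i$ is invariant under $w\mapsto-w$, then every odd $g\in L^2$ satisfies*
$$\|\hat f-g\|\ge\|g\|-\varepsilon_n.$$

*(ii) If each $\mu_i$ is invariant under permutations of the coordinates, then every $g\in L^2$ depending on $s$ coordinates satisfies*
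$$\|\hat f-g\|\ge\big(1-\lfloor p/s\rfloor^{-1}\big)^{1/2}(\operatorname{Var}g)^{1/2}-\varepsilon_n.$$

*The same lower bounds hold for $(\int\|f-g\|^2d\hat\Pi)^{1/2}$.*

*Proof.* In (i), $\bar f$ is even, so $\|\bar f-g\|\ge\|g\|$.

In (ii), $\bar f$ is invariant under permutations. Place $k=\lfloor p/s\rfloor$ copies of $g-\mathbb Eg$ on disjoint sets of coordinates. They are orthogonal and have the same inner product with $\bar f$. Bessel's inequality gives $\operatorname{Cov}(\bar f,g)^2\le\operatorname{Var}\bar f\,\operatorname{Var}g/k$. Hence $\|\bar f-g\|^2\ge(1-1/k)\operatorname{Var}g$.

Both claims now follow from Theorem 2 and the triangle inequality. The last statement is Jensen's inequality. ∎

Thus, when $Bn=o(N)$, $\log(m\Lambda)=o(N)$ and $s=o(p)$, the posterior does asymptotically no better than a constant predictor.

Theorem 2 also applies to laws that are not admissible. Consider the setting of (i), with $\|g\|$ fixed, $N\to\infty$ and $\log(m\Lambda)=o(N)$. Every law with mean squared error at most $\|g\|^2/4$ then has relative entropy at least $cN\|g\|^2$, however it was computed. In particular, a cold posterior proportional to $e^{-\tau L_n}\Pi$ can reach this error only if $\tau\ge cN\|g\|^2/(Bn)$.

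For upper bounds we use the following *teacher model*. The function $h:\mathbb R^m\to[-1,1]$ is fixed and $1$-Lipschitz. The target is $g(x)=h(W_0x)$, where $W_0$ has $s\ge1$ nonzero entries, all in $[-1,1]$. The inputs $x_k$ are independent, $y_k=g(x_k)$, and $\ell(y,f)=(y-f)^2/2$, so $B=2$. Put
$$\mathcal R_n=\mathbb E\int\|f-g\|^2\,d\Pi_n.$$
The next bound is of a standard type; see [21].

**Lemma 2.** *In the teacher model, for any prior $\mu$ and any law $\nu$ of $W$,*
$$\mathcal R_n\le\frac52\int|W-W_0|^2d\nu+\frac5n\mathrm{KL}(\nu\,|\,\mu).$$

*Proof.* Since $e^{-z}\le1-2z/5$ on $[0,2]$, we have $\mathbb E\int\exp(n\|f-g\|^2/5-L_n)\,d\mu\le1$. By (2.1), Jensen's inequality and the minimizing property of $\Pi_n$,
$$\frac n5\mathcal R_n\le\mathbb E\mathcal F(\Pi_n)\le\mathbb E\mathcal F(\nu)=\frac n2\int\|f-g\|^2d\nu+\mathrm{KL}(\nu\,|\,\mu).$$
Finally, $\|f-g\|\le|W-W_0|$. ∎

## 6. Examples

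### 6.1. Priors with independent weights

**Theorem 3.** *Let $0<\alpha\le2$ and $p\ge9$.*

*(i) Let $z_1,\dots,z_p$ be independent and centered, with variance one, densities bounded by $K_0$, and $\mathbb E\exp(|z_j/K_0|^\alpha)\le2$. Then $z/\sqrt p$ is $(c'p^{\alpha/2},C')$-diffuse, where $c',C'$ depend only on $\alpha$ and $K_0$.*

*(ii) In the teacher model, let the weights be independent with density proportional to $\exp(-|t/v|^\alpha)$, where $v=\epsilon/\sqrt{mp}$ and $0<\epsilon\le1$. Then*
$$\mathcal R_n\le C_\alpha\Big(\epsilon^2+\frac{s\,(mp)^{\alpha/2}}{\epsilon^\alpha n}\Big).$$

*Proof.* (i) The generalized Hanson–Wright inequality [22] states that, for a symmetric matrix $A$ and $y\ge0$,
$$\mathbb P(|z^TAz-\operatorname{tr}A|\ge y)\le2\exp\Big(-c'\min\Big\{\frac{y^2}{|A|^2},\Big(\frac y{\|A\|_{\rm op}}\Big)^{\alpha/2}\Big\}\Big).$$
Take $A=I$ and $y=pt$ with $t\le1$. The minimum is at least $p^{\alpha/2}t^2$. Since $||w|-1|\le||w|^2-1|$, this gives the second bound in (2.3).

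Taking $A=\theta\theta^T$ and decreasing $c'$ gives $\mathbb P(|\theta\cdot z|\ge y)\le2e^{-c'y^\alpha}$. The first bound in (2.3) follows, because $t^\alpha\ge t^2$ for $t\le1$.

For (2.4), note that $|z-z'|^2/p$ is the average of $|z_J-z'_J|^2/9$ over all sets $J$ of nine coordinates. Each $z_J-z_J'$ has density at most $K_0^9$, and $|y|^{-8}$ is locally integrable in $\mathbb R^9$. Jensen's inequality gives the claim.

(ii) Let $\nu$ be the prior translated by $W_0$. Then $\int|W-W_0|^2d\nu\le C_\alpha mpv^2$ and $\mathrm{KL}(\nu\,|\,\mu)\le C_\alpha sv^{-\alpha}$. Apply Lemma 2. ∎

Fix $\alpha$ and a nonconstant teacher, and let $p\to\infty$. If $n/p^{\alpha/2}\to\infty$, the teacher's architecture with a suitable scale has $\mathcal R_n\to0$. If $n=o(p^{\alpha/2})$, Corollary 1(ii) shows that no scale and no architecture with $\log m=o(p^{\alpha/2})$ improves asymptotically on a constant. The threshold is therefore exactly of order $p^{\alpha/2}$.

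### 6.2. Log-concave priors

We now allow arbitrary log-concave dependence among the weights of a neuron.

**Theorem 4.** *Let $w$ be centered and log-concave with covariance $\Sigma$, and suppose that $r=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}\ge9$. Then $w/\sqrt{\operatorname{tr}\Sigma}$ is $(c\sqrt r,C)$-diffuse.*

*Proof.* We use three facts about an isotropic log-concave vector $z\in\mathbb R^k$, that is, one with mean zero and identity covariance. First, $\mathbb P(|\theta\cdot z|\ge t)\le2e^{-ct}$ for unit $\theta$. Second, its density is bounded by a constant depending only on $k$. See [24] for both. Third, Lee and Vempala [23] proved that every $1$-Lipschitz $F$ satisfies
$$\mathbb P(|F(z)-\mathbb EF(z)|\ge t)\le C\exp\Big(-\frac{ct^2}{t+\sqrt k}\Big). \tag{6.1}$$

Normalize $\operatorname{tr}\Sigma=1$ and write $w=\Sigma^{1/2}z$, with $z$ isotropic on the range of $\Sigma$. The first fact gives $\mathbb P(|\theta\cdot w|\ge t)\le2e^{-ct\sqrt r}$, which implies the first bound in (2.3).

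For an integer $k\le r$, the eigenvalues of $k\Sigma$ lie in $[0,1]$ and sum to $k$. So $k\Sigma$ is a convex combination of orthogonal projections $P$ of rank $k$. Accordingly, $|w|^2$ is a convex combination of the variables $V^2=|Pz|^2/k$.

Take $k=\lfloor r\rfloor$. By (6.1) and $\mathbb EV^2=1$,
$$(\mathbb E|V^2-1|^j)^{1/j}\le C(j/\sqrt k)^{1/2},\qquad 1\le j\le\sqrt k.$$
Minkowski's inequality gives the same bound for $|w|^2-1$. Markov's inequality with $j=c\sqrt k\,t^2$ yields the second bound in (2.3). When this $j$ is less than one, the bound is trivial after decreasing the constant.

Finally, apply the decomposition with $k=9$ to the log-concave vector $(w-w')/\sqrt2$. The second fact and Jensen's inequality give (2.4), as in Theorem 3. ∎

For isotropic rows, $r=p$. By Corollary 1(i), symmetric rows of this kind need order $\sqrt p$ samples to learn an odd target, at any depth and any width with $\log m=o(\sqrt p)$. Theorem 3(ii) with $\alpha=1$ shows that the Laplace prior attains this order.

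Correlated inputs $x\sim\mathcal N(0,S)$ are covered by applying Theorem 4 to $S^{1/2}w$. For isotropic $w$ and the design $S_{ij}=0.6^{|i-j|}$ used in [1], this gives $r\ge p/4$.

### 6.3. Small $n$ large $p$ problem for SGLD-SA

The adaptive method has a latent variable for every weight. It could escape the barrier by widening the prior of the relevant weights. We show that, below $\sqrt p$ samples, the data do not move those weights enough for this to start.

Let $\mathcal Q$ be the set where all coordinates of $(\rho,\bar\rho,\delta)$ lie in $[0,1/2]$. It contains the uninformative initialization in which they all equal $1/2$.

**Theorem 5.** *There is a universal $c_0>0$ for which the following holds.*

*(i) Suppose that $1\le a_0\le b_0$, $v_0\le c_0\sqrt{v_1}$ and $1\le Bn\le c_0\sqrt p$. Let the inputs be independent standard Gaussian vectors. With probability at least $1-Ce^{-c\sqrt p}$, simultaneously for all labels, all $h$ and all $\Pi'$, every solution of (3.2) that starts in $\mathcal Q$ remains there. At every point of $\mathcal Q$, the prediction $\hat f$ of $\Pi_n^{\bar\rho}$ satisfies, for every odd $g\in L^2$,*
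$$\|\hat f-g\|\ge\|g\|-C\Big(\frac{Bn}{\sqrt p}+me^{-c\sqrt p}\Big)^{1/2}.$$

*(ii) In the teacher model, take $a_0=1$, $b_0=mp$, $v_1=1$ and $v_0=\epsilon/\sqrt{mp}$ with $0<\epsilon\le1$. The exact posterior under (3.1) satisfies*
$$\mathcal R_n\le C\Big(\epsilon^2+\frac{s\log(2mp/\epsilon)}n\Big).$$

*Proof.* (i) Rescale $W$ so that $v_0=1$. On $\mathcal Q$, each weight has prior density proportional to
$$\exp(-\kappa_0|t|-\kappa_1t^2/2),\qquad \tfrac12\le\kappa_0\le1,\quad0\le\kappa_1\le1.$$
The variances lie between universal constants. The rows are therefore symmetric and log-concave with $r\ge cp$, and $r\ge9$ if $c_0$ is small. The error bound follows from Theorem 4 and Corollary 1(i).

It remains to prove invariance. Let $X$ be the $n\times p$ input matrix, $X_j$ its $j$-th column, and $X_{-j}$ the matrix with that column removed. An $n\times k$ standard Gaussian matrix with $k\ge n$ has least singular value at least $\sqrt k-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ [25]. Together with chi-squared tails and a union bound, this gives
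$$|X_j|^2\le\sqrt p,\qquad s_{\min}(X_{-j})\ge\sqrt p/2\qquad\text{for all }j,$$
with the stated probability. We work on this event.

Fix $(i,j)$. Choose $d\in\mathbb R^{p-1}$ with $X_{-j}d=X_j$ and $|d|\le2p^{-1/4}$. The loss depends on row $i$ only through $Xw_i$. Hence adding $\tau$ to $W_{ij}$ has the same effect on $L_n$ as adding $\tau d$ to the other entries of that row.

Let $Z(t)$ be the prior integral of $e^{-L_n}$ over all other parameters when $W_{ij}=t$. Transfer the shift $\tau d$ to the prior density and differentiate at $\tau=0$. This is valid because that density has an integrable weak gradient. We obtain
$$(\log Z)'(t)=\mathbb E_t\sum_{k\ne j}d_kS_k,\qquad S_k=\kappa_{0,ik}\operatorname{sgn}W_{ik}+\kappa_{1,ik}W_{ik}.$$
Here $\mathbb E_t$ refers to the law with density $e^{-L_n}/Z(t)\le e^{Bn}$ with respect to the prior of the other parameters.

Under the prior, the $S_k$ are independent and symmetric, and $\mathbb P(|S_k|>1+y)\le Ce^{-y^2/2}$. Thus $\mathbb E\exp(\lambda\sum_k d_kS_k)\le\exp(C\lambda^2|d|^2)$. Applying (2.1) and optimizing over $\lambda$ gives, for small $c_0$,
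$$|(\log Z)'(t)|\le C|d|\sqrt{Bn}\le C\sqrt{c_0}\le\tfrac18 .$$

The posterior density of $W_{ij}$ is proportional to its prior density times $Z$. It follows that $\int e^{|W_{ij}|/4}d\Pi_n^{\bar\rho}\le C$. For $\delta\le1/2$,
$$R_\delta(t)\le\min\{1,\phi_1(t)/\phi_0(t)\}\le\min\{1,c_0e^{|t|}\}\le c_0^{1/4}e^{|t|/4}.$$
After decreasing $c_0$, every integral in (3.2) is at most $1/4$ on $\mathcal Q$.

Suppose that a solution is in $\mathcal Q$ at some time. By continuity, the integrals remain below $1/2$ for a short time afterwards. During that time the first equation keeps each $\rho_{ij}$ in $[0,1/2]$. The other equations then do the same for $\bar\rho_{ij}$ and $\delta$, because $1\le a_0\le b_0$. Since $\mathcal Q$ is closed, the solution never leaves it.

(ii) The prior probability that the slab indicators select exactly the support of $W_0$ is
$$mp\,\frac{s!\,(2mp-s-1)!}{(2mp)!}\ge\tfrac12(2mp)^{-s}.$$
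Let $\nu$ have independent entries, with law $\mathcal N(W_{0,ij},\epsilon^2/s)$ on the support and density $\phi_0$ elsewhere. Then $\int|W-W_0|^2d\nu\le3\epsilon^2$. Bounding the prior from below by the corresponding mixture component gives $\mathrm{KL}(\nu\,|\,\mu)\le Cs\log(2mp/\epsilon)$. Apply Lemma 2. ∎

For example, take $m=1$, $h=\tanh$ and $W_0=(1,0,\dots,0)$. Use the hyperparameters in (ii) with $\epsilon=1/\log p$, and let $\log p\ll n\ll\sqrt p$. The exact posterior is consistent. Along every trajectory of (3.2) from $\mathcal Q$, the adaptive target does asymptotically no better than predicting zero. This gap comes from averaging the indicators, and it is present with exact gradients and exact sampling.

## 7. Conclusion

We proved that the concentration of a single neuron's prior gives a lower bound on the sample size of a Bayesian network. The bound is uniform over the later layers and over widths up to an exponential limit. It determines the threshold $p^{\alpha/2}$ for exponential-power priors, and it shows that $\sqrt p$ is the best order available to symmetric isotropic log-concave neurons. It also separates the mean-field dynamics of SGLD-SA and PSGLD-SA exponentially, in sample size, from the spike-and-slab posterior.

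The results assume Gaussian inputs and first-layer neurons that are independent under the prior. They give no obstruction when each neuron sees only a few inputs, as in the convolutional networks used for elliptic problems in [1]. Theorem 5 concerns the mean field at unit temperature and does not describe fluctuations at finite step sizes.

The proof of Theorem 5 suggests a modification of the algorithm. Using the current value $R_\delta(W_{ij})$ in place of $\bar\rho_{ij}$ in the gradient recovers exactly the gradient of the log mixture prior for fixed $\delta$. Bounding the mixing time of the resulting sampler is a natural next question.

## Appendix A. The inequality for one neuron

Let $\mu$ be $(N,\Lambda)$-diffuse. Since $H^2\le2$, we may assume that $N$ exceeds a large universal constant. Put $T=\log N$, and let $\varphi$ be the standard normal density.

As in Kaufman's projection argument [27],
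$$\mathbb E_x\int_{\mathbb R}\Big|\int e^{i\xi w\cdot x}d\mu\Big|^2d\xi=\sqrt{2\pi}\,\mathbb E|w-w'|^{-1}<\infty.$$
So $\mu_x$ has a density for almost every $x$. We use the same symbol for a measure on $\mathbb R$ and its density.

For independent $w,w'$ with law $\mu$, write
$$a=|w|^2,\qquad b=|w'|^2,\qquad q=w\cdot w',\qquad Y=q^2+(a-1)^2+(b-1)^2,$$
$$G=\{w:|a-1|\le\tfrac14\},\qquad \mathcal B=\{(w,w')\in G\times G:|q|>\tfrac14\}.$$
Double integrals below are with respect to $\mu\otimes\mu$.

Outside $G$ we have $||w|-1|\ge1/10$. On $G$ we have $a\le5/4$ and $|a-1|\le3||w|-1|$. By (2.3), the restrictions of $\theta\cdot w$ and $a-1$ to $G$ have tails at most $2e^{-cNt^2}$ for all $t\ge0$. Conditioning on $w'$ gives the same bound for $q$ on $G\times G$. With Hölder's inequality, we obtain
$$\mu(G^c)\le2e^{-N/100},\qquad \int_Ge^{cN(\theta\cdot w)^2}d\mu\le C,\qquad \iint_{G\times G}e^{cNY}\le C. \tag{A.1}$$
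The same conditioning shows that $\mathcal B$ has probability at most $2e^{-N/20}$. By (2.4) and the Cauchy–Schwarz inequality,
$$\iint_{\mathcal B}\big(1+|w-w'|^{-4}\big)\le C\Lambda e^{-N/40}. \tag{A.2}$$

**Lemma 3.** *There is a set $\mathcal X\subset\mathbb R^p$ with $\mathbb P(x\notin\mathcal X)\le C/N+C\Lambda e^{-cN}$ such that, for $x\in\mathcal X$,*
$$\mu_x(t)\ge\varphi(t)/2\qquad\text{for almost every }|t|\le T.$$

*Proof.* Fix an integer $\lambda$ with $|\lambda|\le T+1$. For $z=\lambda+i\xi$, set
$$F_x(z)=\int_Ge^{zw\cdot x}d\mu,\qquad J_\lambda(x)=e^{-\lambda^2/2}\int_{\mathbb R}\big|F_x(z)-e^{z^2/2}\big|\,d\xi.$$

Suppose that $J_\lambda(x)\le1$. By Fourier inversion, the density of $e^{\lambda t}((1_G\mu)_x-\varphi)$ has absolute value at most $e^{\lambda^2/2}/(2\pi)$. For $|t-\lambda|\le1/2$,
$$e^{\lambda t}\varphi(t)=e^{\lambda^2/2}\varphi(t-\lambda)\ge e^{\lambda^2/2}/3.$$
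Hence $\mu_x\ge(1_G\mu)_x\ge\varphi/2$ on that interval. It therefore suffices to bound $\sum_\lambda\mathbb P(J_\lambda>1)$.

*Frequencies $|\xi|\le T^2$.* For $v\in\mathbb C^p$, let $\mathcal E_v(x)=\exp(v\cdot x-v\cdot v/2)$, where the dot product is bilinear. Then $\mathbb E\mathcal E_v=1$ and $\mathbb E\,\mathcal E_v\overline{\mathcal E_{v'}}=e^{v\cdot\overline{v'}}$.

The Ornstein–Uhlenbeck operator with correlation $1/\sqrt7$ sends $\mathcal E_{\sqrt7v}$ to $\mathcal E_v$. By Nelson's theorem [26], it is a contraction from $L^2$ to $L^8$. Put $\omega(w)=e^{z^2(a-1)/2}$, so that
$$e^{-z^2/2}F_x(z)-1=\int_G\omega\,\mathcal E_{zw}(x)\,d\mu-1.$$
It follows that
$$\big\|e^{-z^2/2}F_x(z)-1\big\|_{L^8}^2\le\iint_{G\times G}\omega(w)\overline{\omega(w')}\big(e^{7|z|^2q}-1\big)+\Big|\int_G\omega\,d\mu-1\Big|^2.$$

Here $|z|^2\le2T^4$. Both the modulus of the first integrand and $|\omega-1|$ are at most $CT^4\sqrt Y\exp(CT^4\sqrt Y)$. By (A.1) and $T^4\le C\sqrt N$, the right side is at most $CT^4/\sqrt N$.

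Since $e^{-\lambda^2/2}|e^{z^2/2}|=e^{-\xi^2/2}$, Minkowski's inequality bounds the $L^8$ norm of this part of $J_\lambda$ by $CT^2N^{-1/4}$. This part therefore exceeds $1/2$ with probability at most $CT^{16}/N^2$.

*Frequencies $|\xi|>T^2$.* Integrating over $x$ gives
$$\mathbb E|F_x(z)|^2\le\iint_{G\times G}\exp\Big(\frac{\lambda^2|w+w'|^2-\xi^2|w-w'|^2}2\Big).$$
On $G\times G$ we have $|w+w'|^2\le5$, and outside $\mathcal B$ we also have $|w-w'|^2\ge1$. On $\mathcal B$, use $e^{-y/2}\le Cy^{-2}$ and (A.2). Thus
$$\mathbb E|F_x(z)|\le Ce^{2\lambda^2}\big(e^{-\xi^2/4}+\xi^{-2}\Lambda e^{-N/80}\big).$$
By Markov's inequality, this part of $J_\lambda$ exceeds $1/2$ with probability at most
$$Ce^{2(T+1)^2}\big(e^{-T^4/4}+\Lambda e^{-N/80}\big).$$

Summing both probabilities over the at most $2T+3$ values of $\lambda$ proves the lemma. ∎

**Proof of Proposition 1.** Assume that $K=\mathrm{KL}(\nu\,|\,\mu)$ is finite. Write $\nu=\psi\mu$ and $\Phi(y)=y\log y-y+1\ge0$, so that $K=\int\Phi(\psi)\,d\mu$.

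*Step 1: truncation.* Put
$$M=e^{N/200},\qquad E=G\cap\{\psi\le M\},\qquad u=(\psi-1)1_E,\qquad\tilde\nu=(1+u)\mu.$$
On $\{\psi>M\}$ we have $\Phi(\psi)\ge\psi(\log M-1)$. By (A.1),
$$\beta:=\int_{E^c}|\psi-1|\,d\mu\le\nu(\psi>M)+M\mu(G^c)\le\frac{CK}N+2e^{-N/200}. \tag{A.3}$$
Also $|u|\le M$ and $|\int u\,d\mu|\le\beta\le2$. Since $H^2(\nu_x,\tilde\nu_x)\le\beta$, the triangle inequality reduces the problem to bounding $\mathbb E_xH^2(\tilde\nu_x,\mu_x)$.

*Step 2: exceptional values of the projection.* Let $O_x=\{|t|>T\}$ for $x\in\mathcal X$, and let $O_x=\mathbb R$ otherwise. The ratio $\tilde\nu_x/\mu_x$ is the conditional expectation of $1+u$ given $w\cdot x$. Jensen's inequality gives
$$\int_{O_x}\big(\sqrt{\tilde\nu_x}-\sqrt{\mu_x}\big)^2dt\le\int\big(\sqrt{1+u}-1\big)^2\,1\{w\cdot x\in O_x\}\,d\mu.$$
The integrand vanishes outside $G$. For $w\in G$, Lemma 3 and the Gaussian tail bound give
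$$\mathbb P_x(w\cdot x\in O_x)\le C/N+C\Lambda e^{-cN}.$$
Moreover, $\int(\sqrt{1+u}-1)^2d\mu\le H^2(\nu,\mu)\le\min(K,2)$. The expected contribution of $O_x$ is thus at most $CK/N+C\Lambda e^{-cN}$.

*Step 3: a second-moment computation.* Let $u_x=\tilde\nu_x-\mu_x$. Outside $O_x$, Lemma 3 gives
$$\big(\sqrt{\tilde\nu_x}-\sqrt{\mu_x}\big)^2\le u_x^2/\mu_x\le2u_x^2/\varphi.$$
It remains to bound
$$I=\mathbb E_x\int_{-T}^T\frac{u_x(t)^2}{\varphi(t)}\,dt.$$

Convolve $u_x$ with $\mathcal N(0,\eta)$ and let $\eta\downarrow0$. The convolutions converge almost everywhere, so Fatou's lemma gives
$$I\le\liminf_{\eta\downarrow0}\iint u(w)u(w')\,k_\eta(w,w'),\qquad k_\eta=\int_{-T}^T\frac{\gamma_\eta(t,t)}{\varphi(t)}\,dt.$$
Here $\gamma_\eta$ is the centered bivariate normal density with variances $a+\eta$ and $b+\eta$ and covariance $q$. The integral of $\gamma_\eta(t,t)$ over $\mathbb R$ is the density at zero of the difference of the two coordinates. Hence
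$$0\le k_\eta\le e^{T^2/2}/|w-w'|. \tag{A.4}$$

On $(G\times G)\setminus\mathcal B$, put
$$\Delta=ab-q^2\in[\tfrac12,2],\qquad D=(1-q)^2-(a-1)(b-1)\ge\tfrac12.$$
Since $a+b-2q-\Delta=D$,
$$\frac{\gamma_0(t,t)}{\varphi(t)}=\frac1{\sqrt{2\pi\Delta}}\exp\Big(-\frac{Dt^2}{2\Delta}\Big).$$
Its integral over $\mathbb R$ is $D^{-1/2}=1+q+O(Y)$. The part with $|t|>T$ is at most $Ce^{-cT^2}\le C/N$. On this set $k_\eta\to k_0$ boundedly, and
$$|k_0-1-q|\le C(Y+1/N).$$

On $\mathcal B$, the bounds (A.2) and (A.4) show that replacing $k_\eta$ by $1+q$ changes the double integral by at most
$$CM^2e^{T^2/2}\Lambda e^{-N/40}\le C\Lambda e^{-cN}.$$
Combining these estimates,
$$I\le\Big(\int u\,d\mu\Big)^2+\Big|\int uw\,d\mu\Big|^2+C\iint|u(w)u(w')|\Big(Y+\frac1N\Big)+C\Lambda e^{-cN}. \tag{A.5}$$

*Step 4: comparison with relative entropy.* The first term in (A.5) is at most $2\beta$. Let $A=\int|u|\,d\mu$. Then $A\le2$, and Pinsker's inequality gives $A^2\le2K$. We may assume that $A>0$.

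The probability measure $\varpi=|u|\mu/A$ is supported on $G$. Put $J=\mathrm{KL}(\varpi\,|\,\mu)$. Applying (2.1) to $\varpi$ and to $\varpi\otimes\varpi$, and using (A.1), gives
$$\sup_{|\theta|=1}\int(\theta\cdot w)^2d\varpi+\int Y\,d(\varpi\otimes\varpi)\le\frac{C(1+J)}N.$$
The second and third terms in (A.5) are therefore at most $CA^2(1+J)/N$.

Finally,
$$A^2J=\int A|u|\log\frac{|u|}A\,d\mu.$$
Where $|u|\le1$, the integrand is at most $u^2\le3\Phi(1+u)$. Where $u>1$, the bounds $A\le2$ and $A\log(1/A)\le1$ show that it is at most $2u\log u+u\le C\Phi(1+u)$. Since $\Phi(1+u)=\Phi(\psi)1_E$, we conclude that $A^2J\le CK$.

Together with (A.3), this gives $I\le CK/N+C\Lambda e^{-cN}$. Steps 1 and 2 complete the proof. ∎
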